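# Almost Every Deep Equilibrium Model Is Hard for Feedforward Networks: A Typical-Case Separation and Its Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zhang, Fang and Lin constructed one ReLU deep equilibrium model (DEQ) of width $m$ that fully connected networks (FNNs) of depth $m^\alpha$ cannot approximate with width below about $2^{m^{1-\alpha}}$. Their model is a feedforward sawtooth with weights as large as $2^m$. We show that this separation is typical of DEQs. Our results are: (1) It holds for almost every well-posed DEQ that attains all activation patterns, and for every centered DEQ that satisfies an explicit general position condition. (2) It holds with high probability for contractive DEQs with Gaussian or slightly perturbed weights and input dimension between $m$ and $m^{3/2}$. If $(2k)^{L-1}\le 2^{(1-\eta)m}$, every network of depth $L$ and width $k$ has uniform error at least $(m^5k)^{-L}$. For $L\le m^\alpha$, such networks also predict the sign of a Gaussian DEQ at chance level under a suitable distribution. (3) The exponent $1-\alpha$ is optimal: every DEQ with contraction factor $1/2$ can be approximated to exponential accuracy at depth $m^\alpha$ with width $2^{m^{1-\alpha}\operatorname{polylog}m}$.

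## 1 Introduction

A deep equilibrium model [1] takes the fixed point of a single layer as its features. A basic question is how large an explicit network must be to reproduce such a model.

The main separation of Wu et al. [2, Theorem 1] gives a worst-case answer. There is a width-$m$ DEQ on $[0,1]^d$ at $L^1$ distance at least $1/16$ from every ReLU FNN with

$$L\le m^\alpha,\qquad k\le 2^{m^{1-\alpha}-2},\tag{1}$$

where $L$ is the depth and $k$ is the width. The example has a strictly triangular weight matrix and Lipschitz constant of order $2^m$, and the proof counts its oscillations along a line. It leaves open whether a dense, contractive DEQ with small random weights has any comparable advantage. Counting linear regions in the whole cube cannot decide this, since for $d\ge m$ one hidden layer of width $m$ already produces $2^m$ regions.

We show that typical DEQs are as hard as the sawtooth, and that no contractive DEQ is much harder.

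1. We replace "there exists" by "almost every". In any input dimension, almost every DEQ with $\mathcal R$ activation regions can be approximated arbitrarily well only if $k^{L-1}\ge\mathcal R-1$. This implies the theorem of [2]. We also give an explicit criterion for hardness, which covers networks with skip connections (Theorem 1).
2. We make the separation quantitative for Gaussian and smoothed weights, with no bound on the weights of the FNN (Theorem 2). We also show that unrolling the fixed-point iteration is optimal up to a factor $\log m$, both in depth at polynomial width and in neuron count at any depth (Proposition 1).
3. We prove a nearly matching upper bound for contractive DEQs (Theorem 3). The width needed for a random DEQ at depth $m^\alpha$ and $L^1$ error $2^{-m^2}$ is therefore $\exp(m^{1-\alpha+o(1)})$.

**Notations.** We write $\sigma$ for the ReLU, $e_i$ for the coordinate vectors, and $\|\cdot\|$ for the Euclidean or spectral norm. Function norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken on $[0,1]^d$. The closed ball with center $p$ and radius $\rho$ is $B(p,\rho)$, and $U^+$ is the pseudoinverse of $U$. Logarithms have base 2.

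## 2 Related Works

**Theoretical Studies on DEQs.** Conditions for well-posedness appear in [3, 4]. Liu et al. [5] characterize the maps expressible by regular implicit operators, with no restriction on size. Amos and Kolter [6] separate quadratic programming layers from networks with one hidden layer. The closest result to ours is [2], which concerns a specially designed model.

**Separations on Expressivity of Neural Networks.** The sawtooth argument is due to Telgarsky [7]. Krishnan and Mossel [8] obtain a tradeoff $k^L=\Omega(2^n)$ for exact computation of an explicit function on $\{0,1\}^n$. Safran [9] separates all adjacent depths by building copies of a hard function around points in general position. Like [9, 10, 11], we shrink the domain until a layer becomes affine. Our contribution is to show that an ordinary DEQ already supplies the necessary geometry, and that a layer of width $k$ uses up only about $\log k$ of its neurons. A width restriction is necessary, since two hidden layers can represent every ReLU network [12]. Fixed-depth separations in which all scales are polynomial face circuit complexity barriers [13].

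**Random and Generic Networks.** Random feedforward networks have few linear pieces along a fixed line on average [14]. Grillo and Montúfar [15] prove a depth hierarchy in which the competing network must have generic weights. Our competitors are arbitrary. Several of our tools are classical: dimension over $\mathbb Q$ as a complexity measure [16], smoothed analysis [17], distance-to-span estimates for random matrices [18], and hard distributions obtained by minimax [19]. The upper bound fixes variables one at a time, in the spirit of Tardos [20].

## 3 Preliminaries of DEQ

An FNN of depth $L$ is a scalar function $A_L\circ\sigma\circ\cdots\circ\sigma\circ A_1$, where the $A_l$ are arbitrary real affine maps. It has $L-1$ hidden layers. Let $\mathcal F(L,k)$ be the class with depth at most $L$ and hidden widths at most $k$. The larger class $\mathcal F^+(L,k)$ allows skip connections, so that each pre-activation and the output may read the input and all earlier layers.

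A width-$m$ DEQ is given by

$$z=\sigma(Wz+q),\qquad q=Ux+b,\qquad N(x)=a^Tz.\tag{2}$$

It is *well-posed* if $z$ exists and is unique for every $q\in\mathbb R^m$. Equivalently, the map $y\mapsto y-W\sigma(y)$, which sends the pre-activation $y=Wz+q$ to $q$, is a bijection. Then $f(q):=a^Tz$ is continuous and piecewise linear. If $\|W\|\le1/2$, the DEQ is well-posed and $z$ is 2-Lipschitz in $q$.

Let $\mathcal R$ be the number of sets $S\subseteq[m]$ such that $\{i:y_i>0\}=S$ on some nonempty open subset of the cube. We call the DEQ *centered* if $U$ has rank $m$ and $Ux_0+b=0$ for an interior point $x_0$. For example, this holds if $U$ has rank $m$ and the model uses centered inputs with zero bias. Every well-posed centered DEQ has $\mathcal R=2^m$.

For $i\in[m]$, define the *rays* and *lifted rays*

$$r_i^+=(I-W)e_i,\quad r_i^-=-e_i,\qquad \hat r_i^+=(r_i^+,a_i),\quad \hat r_i^-=(r_i^-,0).$$

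Write $c_r$ for the last coordinate of $\hat r$. A subset $T$ of such a paired family is *compatible* if it contains at most one vector of each index. An index is *unused* if $T$ contains neither of its vectors. For compatible $T$ and $\lambda_r\ge0$, substituting $y_i=\pm\lambda_{r_i^\pm}$ on the used indices and $y_i=0$ elsewhere gives

$$f\Big(\sum_{r\in T}\lambda_r r\Big)=\sum_{r\in T}\lambda_rc_r.\tag{3}$$

## 4 Separation on the Expressivity of Typical DEQs

### 4.1 General Separation over FNNs

**Theorem 1.** *Let $N$ be computed by a well-posed width-$m$ DEQ on $[0,1]^d$.*

*A. If $(W,U,a)$ lies outside a fixed Lebesgue null set, then $\inf_{F\in\mathcal F(L,k)}\|N-F\|_1>0$ whenever $k^{L-1}<\mathcal R-1$.*

*B. If the DEQ is centered and every $m+1$ lifted rays are linearly independent, then $\inf_{F\in\mathcal F^+(L,k)}\|N-F\|_1>0$ whenever $(2k)^{L-1}<2^m$.*

Both classes are closed under scaling. Multiplying $a$ by a large constant therefore raises either distance above $1/16$.

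**Remark 1.** The sawtooth DEQ of [2, Lemma 4] attains all $2^m$ strict sign patterns of $y$ for every $d\ge1$. Its matrix $W$ becomes a contraction under a positive diagonal similarity. Hence all nearby DEQs are well-posed and have $\mathcal R=2^m$. Since (1) implies $(2k)^{L-1}\le2^{m-1}$, part A recovers the theorem of [2] in every dimension.

**Remark 2.** The independence condition in part B says that every square minor of $\binom{I-W}{a^T}$ that uses the last row is nonzero. An explicit example is the Cauchy matrix with entries $1/(i+j)$. Here $I-W$ is symmetric positive definite, so the equilibrium is the unique solution of a strictly convex quadratic program.

### 4.2 Separation for Gaussian and Smoothed Weights

A *smoothed DEQ* has

$$\binom{W}{a^T}=V_0+\tau G,\qquad \|V_0\|\le\frac14,\qquad m^{-2}\le\tau\le\frac1{16\sqrt m},\tag{4}$$

where $V_0$ is fixed and $G$ has independent standard Gaussian entries. We assume that $m\le d\le m^{3/2}$, that the $m$ singular values of $U$ lie in $[1/m,m]$, and that $b=-U\mathbf 1/2$. The case $V_0=0$ is Gaussian initialization.

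**Theorem 2.** *Fix $\alpha,\eta\in(0,1)$ and let $m$ be sufficiently large. With probability at least $1-2^{1-m}$, a smoothed DEQ has $\|W\|\le1/2$, its function $f$ is 1-Lipschitz, and the following hold for all $L,k$ with $(2k)^{L-1}\le2^{(1-\eta)m}$.*

*A. Every $F\in\mathcal F^+(L,k)$ satisfies*

$$\|N-F\|_\infty\ge\delta:=m^{-5L}k^{-(L-1)},\qquad \|N-F\|_1\ge d^{-2d}\delta^{m+1}.$$

*If $L\le m^\alpha$, these bounds are at least $2^{-m}$ and $2^{-m^2}$, respectively.*

*B. Suppose that $L\le m^\alpha$, $\max_i a_i\ge m^{-3}$ and $\min_i a_i\le-m^{-3}$. There is a distribution $\mu$ on the cube, supported where $|N|\ge2^{-m}$, such that every $F\in\mathcal F^+(L,k)$ satisfies*

$$\Pr_{x\sim\mu}\big[\mathbf 1_{F(x)>0}\ne\mathbf 1_{N(x)>0}\big]\ge\frac12-\frac1{2m}.$$

For $V_0=0$, the condition on $a$ holds with probability $1-2^{-\Omega(m)}$.

**Remark 3.** After normalization to Lipschitz constant 1, the error in [2] is of order $2^{-m}$. For $\|U\|\le1$, part A reaches the same scale in the uniform norm, although its $L^1$ bound is smaller. Exponential decay in $L$ is unavoidable for a contraction. Unrolling (2) while carrying $\sigma(q)$ and $\sigma(-q)$ gives an FNN of depth $L$, width $3m$ and uniform error at most $2^{1-L}m^2$.

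At polynomial width, part A shows that error $\varepsilon\ge2^{-m}$ requires depth $\Omega(\log(1/\varepsilon)/\log m)$. Unrolling achieves depth $O(\log(m/\varepsilon))$. For networks without skip connections, its neuron count is also nearly optimal.

**Proposition 1.** *For large $m$, a smoothed DEQ has the following property with probability at least $1-2^{1-m}$. For $2^{-m/2}\le\varepsilon\le m^{-12}$, every FNN $F$ of any depth with $\|N-F\|_\infty\le\varepsilon$ has at least*

$$\frac{m\log(1/\varepsilon)}{36\log m}$$

*neurons, whereas $O(m\log(1/\varepsilon))$ neurons suffice.*

### 4.3 Proof Sketch of Theorem 2

Call a family of $2n$ vectors $v_i^\pm$ *$(s,\kappa)$-spread* if every unit vector $h$ satisfies $|h\cdot v|<\kappa$ for at most $n+s$ of them. Throughout, $s\ge0$ is an integer and $0<\kappa\le1\le R$. If the lifted rays are spread, then so are the rays, as one sees by testing $(h,0)$.

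We start at $q=0$, where all $m$ pre-activations of the DEQ vanish. Moving along a ray makes one of them nonzero. A well-chosen ray also lets us escape about half of the hyperplanes of the current FNN layer. So about $\log k$ rays suffice to make that layer affine.

**Lemma 1.** *Let $v_i^\pm\in\mathbb R^m$, $i\in[n]$, with $n\le m$, be $(s,\kappa)$-spread and have norm at most $R$. Consider the first $\ell$ hidden layers of a network on $\mathbb R^m$, with widths $k_1,\dots,k_\ell$ and skip connections allowed. Suppose that an integer $0\le n_*<n$ satisfies*

$$\prod_{l=1}^{\ell}2k_l<\prod_{\nu=n_*+1}^{n}\frac{2\nu}{\nu+s}.\tag{5}$$

*Then every ball $B(p_0,\rho_0)$ contains a ball $B(p,\rho)$ on which all pre-activations of these layers are affine and have constant sign, where*

$$\rho=\rho_0\prod_{l=1}^{\ell}\frac{\kappa}{8Rmk_l},\qquad p=p_0+\sum_{v\in T}\lambda_vv.$$

*Here $T$ is compatible and has more than $n_*$ unused indices, $\lambda_v\ge0$, and $\sum_v\lambda_v\le\rho_0$.*

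For $n_*=s$, the right side of (5) equals

$$2^{n-s}\binom{2s}{s}\Big/\binom{n+s}{s}\ \ge\ 2^n\Big/\binom{n+s}{s}.\tag{6}$$

The unused indices keep the DEQ nonlinear on the final ball.

**Lemma 2.** *Suppose that the lifted rays are $(s,\kappa)$-spread, the rays have norm at most $R$, and $f$ is $\Lambda$-Lipschitz. Let $p$ be a nonnegative combination of a compatible set $T$ of rays with $\nu>s$ unused indices.*

*(i) If $F$ is affine on $B(p,\rho)$, then $|f-F|\ge\xi$ on a ball of radius $\xi$ inside it, where $\xi=\kappa\rho/(8R(\Lambda+1))$.*

*(ii) Suppose that $\|W\|\le1/2$ and that on $B(p,\rho)$ the function $F$ depends only on $Aq$, where $\operatorname{rank}A<\nu-s$. Then $|f-F|\ge\kappa\rho/(18m)$ somewhere in that ball.*

Random weights provide the required spread.

**Lemma 3.** *Fix $\gamma\in(0,1/6]$ and put $s=\lfloor\gamma m\rfloor$. For large $m$, with probability at least $1-2^{1-m}$, the matrix in (4) has norm at most $1/2$ and the lifted rays are $(s,96m^{-4})$-spread.*

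These three lemmas give part A. For part B, we apply Lemma 1 inside the zero set of $f$ and then use the minimax theorem.

## 5 The Limit of the Separation for Contractive DEQs

Feedback might be expected to give a much stronger separation than a triangular DEQ does. For contractive models at depth $m^\alpha$, it does not.

**Theorem 3.** *For every $c\ge1$ there is a constant $C$ with the following property. Let $m\ge4$, $\|W\|\le1/2$ and $\|a\|\le2^{m^c}$, and let $\|Ux+b\|\le2^{m^c}$ on the cube. For every probability measure $\mu$ on the cube and every integer $1\le t\le m$, some FNN $F$ of depth at most $\lceil m/t\rceil\log^Cm$ and width at most $(2m)^tm^C$ satisfies*

$$\|N-F\|_{L^1(\mu)}<2^{-m^c}.$$

Given some correct activation signs, $O(\log m)$ iterations of a reduced equation identify one more. The network runs this step in parallel under all guesses for the next $t$ signs.

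**Corollary 1.** *Under the assumptions of Theorem 2, let $k^*$ be the least width of an FNN of depth at most $m^\alpha$ with $\|N-F\|_1<2^{-m^2}$. With probability at least $1-2^{1-m}$,*

$$(1-\eta)m^{1-\alpha}-1\ \le\ \log k^*\ \le\ m^{1-\alpha}\log^{O(1)}m.$$

The lower bound is Theorem 2A. The upper bound is Theorem 3 with $c=2$ and $t=\lceil2m^{1-\alpha}\log^Cm\rceil$.

## 6 Conclusions

The exponential separation between DEQs and FNNs of sublinear depth holds for generic weights, for Gaussian weights, and after a small random perturbation of any sufficiently contractive centered model. Its exponent is optimal up to polylogarithmic factors among contractive DEQs. Our quantitative bounds require $d\ge m$. Extending them to low input dimension and closing the gap in Corollary 1 remain open.

## A Proofs

### A.1 Proofs in Subsection 4.1

We first prove the two deterministic lemmas.

*Proof of Lemma 1.* Start with $T=\emptyset$ and treat the layers in order. Suppose that the first $l-1$ layers have been handled on $B(p_{l-1},\rho_{l-1})$. The pre-activations of layer $l$ are affine there, and the constant ones need no attention. Each of the others has a unit normal $h$. Call it *pending* if $|h\cdot v|<\kappa$ for every $v\in T$.

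**Enlarging $T$.** Suppose that $\nu$ indices are unused. A pending normal is small on the $n-\nu$ vectors of $T$, so it is small on at most $\nu+s$ of the $2\nu$ vectors with unused indices. By averaging, adding one of these vectors leaves at most a fraction $\pi_\nu=(\nu+s)/(2\nu)$ of the pending neurons pending. Repeat until none remain.

Suppose that the additions made so far in this layer have reduced the number of unused indices from $\nu_0$ to $\nu_1$. Some neuron was pending before the last addition, and $\pi_\nu\ge1/2$. Hence

$$1\le k_l\prod_{\nu=\nu_1+2}^{\nu_0}\pi_\nu\le2k_l\prod_{\nu=\nu_1+1}^{\nu_0}\pi_\nu.$$

The outer inequality also holds if nothing was added. If the number of unused indices ever reached $n_*$, multiplying these inequalities over the layers would contradict (5). So the procedure ends with more than $n_*$ unused indices.

**Moving the center.** Put $\rho_l=\kappa\rho_{l-1}/(8Rmk_l)$ and $p_l=p_{l-1}+\sum_{v\in T}\theta_vv$, with the $\theta_v$ independent and uniform on $[0,\rho_{l-1}/(2Rm)]$. Both $\|p_l-p_{l-1}\|$ and $\rho_l$ are at most $\rho_{l-1}/2$, so the new ball lies in the old one.

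Each normal has $|h\cdot v|\ge\kappa$ for some $v\in T$. Conditioning on the other coefficients shows that $p_l$ is within $\rho_l$ of the corresponding hyperplane with probability at most

$$\frac{2\rho_l}{\kappa}\cdot\frac{2Rm}{\rho_{l-1}}=\frac1{2k_l}.$$

So for some choice the new ball misses every hyperplane of the layer. The coefficients added in this layer sum to at most $\rho_{l-1}/2$, and thus to at most $\rho_0$ over all layers. ∎

*Proof of Lemma 2.* (i) Let $g$ be the gradient of $F$ on the ball, and put $h=(-g,1)$ and $E=f-F$. There are $m+\nu>m+s$ rays $r$ for which $T\cup\{r\}$ is compatible. One of them has $|h\cdot\hat r|\ge\kappa\|h\|$. By (3), with $t=\rho/(2R)$,

$$E(p+tr)-E(p)=t\,h\cdot\hat r.$$

Hence $|E|\ge\kappa\rho\|h\|/(4R)$ at a point of $B(p,\rho/2)$. On $B(p,\rho)$, the function $E$ is $(\Lambda+1)\|h\|$-Lipschitz. Within distance $\xi\le\rho/2$ of that point, we therefore have $|E|\ge\kappa\rho\|h\|/(8R)\ge\xi$.

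(ii) Let $T_0$ consist of $T$ and the rays $r_j^-$ for all unused $j$. For unused $i$, obtain $T_i$ from $T_0$ by replacing $r_i^-$ with $r_i^+$. Up to column signs, the matrix formed by each of these sets is $I-WD$ for a diagonal 0/1 matrix $D$. Its singular values lie in $[1/2,3/2]$. Let $g_0$ and $g_i$ be the gradients of $f$ on the corresponding cones.

By (3), $(-g_0,1)$ is orthogonal to the $m$ lifted rays of $T_0$. So at least $\nu-s$ unused indices satisfy $|a_i-g_0\cdot r_i^+|\ge\kappa$. Call them good. For good $i$, the identity $g_i\cdot r_i^+=a_i$ gives $\|g_i-g_0\|\ge2\kappa/3$. This difference is orthogonal to every ray of $T_0$ except $-e_i$, so $|(g_i-g_0)\cdot e_i|\ge\kappa/3$. Moreover, $g_0\cdot e_i=0$, and $g_i\cdot e_j=0$ for unused $j\ne i$.

The rank assumption gives a unit vector $w\in\ker A$ supported on good indices. Choose $i$ with $|w_i|\ge m^{-1/2}$. Then $|g_i\cdot w|\ge\kappa/(3\sqrt m)$. With $\lambda=\rho/(3\sqrt m)$, the two points

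$$p+\lambda\sum_{r\in T_i}r\pm\frac{\lambda}{2}w$$

lie in $B(p,\rho)$ and in the cone of $T_i$, by the singular value bounds. The values of $F$ at these points agree, while those of $f$ differ by at least $\kappa\rho/(9m)$. ∎

*Proof of Theorem 1A.* Let $u$ be the first column of $U$. On a region with nonempty active set $S$, the slope of $N$ in $x_1$ is

$$\beta_S=a_S^T(I-W_{SS})^{-1}u_S.$$

These rational functions of the parameters are linearly independent over $\mathbb Q$. To see this, take a nontrivial relation and an inclusion-maximal set $S=\{i_1,\dots,i_j\}$ with nonzero coefficient. In the power series expansions at $W=0$, the monomial $a_{i_1}W_{i_1i_2}\cdots W_{i_{j-1}i_j}u_{i_j}$ occurs in $\beta_{S'}$ exactly when $S'\supseteq S$. It therefore cannot cancel. There are only countably many rational relations, so outside a null set the *numbers* $\beta_S$ are also linearly independent over $\mathbb Q$.

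Fix such parameters, and suppose that $F_n\in\mathcal F(L,k)$ converges to $N$ in $L^1$. After passing to a subsequence, all $F_n$ have the same architecture. It has $K\le k^{L-1}$ paths from $x_1$ to the output. Let $w_n\in\mathbb R^K$ list the products of the weights along these paths. Where $F_n$ has a fixed activation pattern, it agrees with an affine function whose $x_1$-slope is the sum of the entries of $w_n$ over the active paths.

There are at least $\mathcal R-1$ regions with $S\ne\emptyset$. In each, some pattern of $F_n$ occupies volume at least $v$, where $v>0$ does not depend on $n$. Pass to a subsequence on which these patterns are fixed.

An affine function with $x_1$-slope $\theta\ne0$ has absolute value at most $|\theta|v/4$ on at most volume $v/2$ of the cube. Its absolute value thus integrates to at least $|\theta|v^2/8$ over any subset of volume at least $v$. Applying this to $N-F_n$ shows that the selected slopes converge to the $\beta_S$.

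Consequently $(\beta_S)_S=\lim Zw_n$ for a fixed 0/1 matrix $Z$ with $K$ columns and more than $K$ rows. A nonzero rational vector annihilates the columns of $Z$, and hence annihilates $(\beta_S)_S$. This is a contradiction. ∎

*Proof of Theorem 1B.* For any $m+1$ lifted rays, $\max|h\cdot\hat r|$ has a positive minimum on the unit sphere. So the lifted rays are $(0,\kappa)$-spread for some $\kappa>0$.

Choose $\rho_0>0$ such that $x=x_0+w+U^+q$ lies in the cube whenever $w\in\ker U$ and $\|w\|,\|q\|\le\rho_0$. At such a point $N(x)=f(q)$. For fixed $w$, the function $F(x)$ is a network in $q$ with the same hidden widths. Apply Lemma 1 to the rays with $p_0=0$ and $n_*=s=0$, and then apply Lemma 2(i). The error is at least $\xi$ on a $q$-ball of radius $\xi$, for some $\xi>0$ independent of $F$ and $w$. Integrating over $q$ and $w$ finishes the proof. ∎

### A.2 Proofs in Subsection 4.2

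*Proof of Lemma 3.* We use the Gaussian bound $\Pr[\|G\|>\sqrt{m+1}+\sqrt m+t]\le e^{-t^2/2}$ [21]. With $t=\frac32\sqrt m$, it gives $\|G\|\le4\sqrt m$ except with probability $2^{-m}$. On this event the matrix in (4) has norm at most $1/2$, and the rays have norm at most $3/2$.

Put $\kappa=96m^{-4}$ and $Y=\binom{I-W}{a^T}$. Suppose that the norm bound holds and that a unit vector $h$ is $\kappa$-small on $m+s+1$ lifted rays. Let these be $\hat r_i^+$ for $i\in P$ and $\hat r_i^-$ for $i\in Q$. Put $J=[m+1]\setminus Q$, so that $|P|=|J|+s$.

Since $\|h_Q\|\le\sqrt m\,\kappa$, each $i\in P$ satisfies $|h_J\cdot Y_{J,i}|\le\frac52\sqrt m\,\kappa$. Thus

$$\Big\|\sum_{j\in J}h_jY_{j,P}\Big\|\le\frac52m\kappa.$$

Some coordinate has $|h_j|\ge(m+1)^{-1/2}>\kappa$, and it must belong to $J$. The row $Y_{j,P}$ is then within $\theta=4m^{3/2}\kappa$ of the span of the other rows of $Y_{J,P}$.

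For fixed $P,Q,j$, that span has codimension at least $s+1$ and is independent of the row. The row is Gaussian with covariance $\tau^2I$, so this event has probability at most $(\theta/\tau)^{s+1}$. A union bound gives

$$(m+1)4^m\big(384/\sqrt m\big)^{s+1}\le2^{-m}$$

for large $m$, because $s+1\ge\gamma m$. ∎

For the rest of this subsection, choose $\gamma\le1/6$ so small that $s=\lfloor\gamma m\rfloor$ satisfies

$$\binom{m+s}{s}\le\binom{m+s}{s+2}\le2^{\eta m/2}\tag{7}$$

for large $m$. For Proposition 1, take $\eta=1/2$. We work on the event of Lemma 3 with $\kappa=96m^{-4}$. There $\|W\|,\|a\|\le1/2$, so $f$ is 1-Lipschitz. We use the coordinates

$$x=\tfrac12\mathbf 1+w+U^+q,\qquad w\in\ker U,\quad\|w\|\le\tfrac14,\quad\|q\|\le\tfrac1{4m}.\tag{8}$$

All these points lie in the cube and satisfy $N(x)=f(q)$.

*Proof of Theorem 2A.* Fix $w$. By (6) and (7), Lemma 1 applies to the rays with $n_*=s$, $R=3/2$, $p_0=0$ and $\rho_0=1/(4m)$. It makes $F$ affine on a ball of radius

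$$\rho\ge\frac1{4m}\prod_l\frac1{m^5k_l}.\tag{9}$$

Lemma 2(i) gives $\xi=4m^{-4}\rho\ge\delta$, which proves the uniform bound.

The Jacobian of (8) is at least $m^{-m}$. A ball of radius $t$ in dimension $n$ has volume at least $(t/\sqrt n)^n$. Integrating over $q$ and $w$ gives

$$\|N-F\|_1\ge m^{-m}(4\sqrt d)^{-(d-m)}(\delta/\sqrt m)^m\,\delta\ge d^{-2d}\delta^{m+1}.$$

If $L\le m^\alpha$, then $\delta\ge2^{-(1-\eta/2)m}$ for large $m$. The last claim follows because $d\log d=o(m^2)$. ∎

*Proof of Theorem 2B.* Take $w=0$ in (8). Let $X$ be the set of pairs $(q^+,q^-)$ of points of $2^{-2m}\mathbb Z^m\cap B(0,1/(4m))$ with $f(q^+)\ge2^{-m}$ and $f(q^-)\le-2^{-m}$. Then $|X|\le2^{4m^2}$. A network *splits* a pair if it is positive at exactly one of the two points.

**Any $4m^3$ networks in $\mathcal F^+(L,k)$ leave a common pair unsplit.** Reorder the indices so that $a_1\ge m^{-3}$ and $a_2\le-m^{-3}$. Put $u=r_1^+/a_1$ and $u'=r_2^+/|a_2|$, both of norm at most $\frac32m^3$. For rays of index at least 3, define $\tilde r=r-c_ru$. Then $\|\tilde r\|\le m^3$ and

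$$h\cdot\tilde r=(h,-h\cdot u)\cdot\hat r.$$

So these $m-2$ pairs are $(s+2,\kappa)$-spread.

Run the networks in parallel, and regard their outputs as the pre-activations of one more layer. The combined network has at most $L-1$ layers of width at most $4m^3k$, followed by one of width $4m^3$. Since $L\le m^\alpha$, the left side of (5) is at most $2^{(1-\eta+o(1))m}$. By (6) and (7), Lemma 1 applies with

$$n_*=s+2,\qquad R=m^3,\qquad\rho_0=m^{-5},\qquad p_0=\rho_0(u+u').$$

We obtain a ball $B(p,\rho)\subseteq B(0,1/(4m))$ on which every output has constant sign. Its radius satisfies

$$\rho\ge m^{-5-11L}k^{-(L-1)}\ge2^{-(1-\eta/2)m},$$

and its center is

$$p=\Big(\rho_0-\sum_r\lambda_rc_r\Big)u+\rho_0u'+\sum_r\lambda_rr.$$

All coefficients are nonnegative, because $\sum_r\lambda_r\le\rho_0$ and $|c_r|\le1/2$. For $t\ge0$, equation (3) gives $f(p+tu)=t$ and $f(p+tu')=-t$. Take $t=\rho/(3m^3)\ge2^{1-m}$. Both points lie in $B(p,\rho/2)$, and rounding them to the grid moves them by at most $2^{-m}$. The result is a pair in $X$ inside $B(p,\rho)$, which none of the networks splits.

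**The hard distribution.** Suppose that some distribution over networks splits each pair with probability greater than $1/m$. Then $4m^3$ independent samples leave some pair unsplit with probability at most $2^{4m^2}e^{-4m^2}<1$. This contradicts the claim above.

There are finitely many splitting patterns on $X$. The minimax theorem therefore gives a distribution on $X$ under which every network splits the pair with probability at most $1/m$. To define $\mu$, draw a pair and then one of its two points uniformly. A network misclassifies exactly one point of each unsplit pair, so its error is at least $\frac12(1-1/m)$. ∎

*Proof of Proposition 1.* The upper bound follows from Remark 3. For the lower bound, take $w=0$ in (8). Let $\ell\ge0$ be the length of the longest initial run of hidden layers wider than $m/3$, and put $Q=\prod_{l\le\ell}m^5k_l$. We claim that $Q\ge\varepsilon^{-1/2}$.

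Otherwise $\prod_{l\le\ell}2k_l\le Q<2^{m/4}<(3/2)^{m/2}$. Since $s\le m/6$, condition (5) holds with $n_*=\lfloor m/2\rfloor$. As in (9), the first $\ell$ layers are affine on a ball of radius $\rho\ge1/(4mQ)$, with $\nu>m/2$ unused indices.

If there is no further hidden layer, Lemma 2(i) applies. If there is one, then on this ball $F$ factors through an affine map of rank at most $m/3<\nu-s$, and Lemma 2(ii) applies. In both cases the error is at least $m^{-6}/Q>m^{-6}\sqrt\varepsilon\ge\varepsilon$. This contradiction proves the claim.

For $k>m/3$ we have $\log(m^5k)\le18k(\log m)/m$. Hence

$$\frac12\log\frac1\varepsilon\le\log Q\le\frac{18\log m}{m}\sum_{l\le\ell}k_l.\qquad∎$$

### A.3 Proofs in Section 5

We use one standard fact [22, 23]: integer addition, multiplication and division with remainder, and determinants and adjugates of integer matrices, have Boolean circuits of polynomial size and polylogarithmic depth.

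*Proof of Theorem 3.* **Rounding.** For two matrices of norm at most $1/2$, the equilibria satisfy $\|z-\tilde z\|\le4\|W-\tilde W\|\,\|q\|$. Shrink $W$ slightly, and round $W$ and $a$ to multiples of $2^{-p}$ with $p=\operatorname{poly}(m)$. This preserves $\|W\|\le1/2$ and changes $N$ by at most $2^{-m^c}/4$. We work with the rounded model.

**Finding one more sign.** Call $\pi\in\{+,-,*\}^m$ *correct* for $q$ if $y_i\ge0$ wherever $\pi_i=+$ and $y_i\le0$ wherever $\pi_i=-$. Let $D$ and $P$ be the coordinate projections onto the indices marked $+$ and $*$, respectively. Define

$$H=P(I-WD)^{-1},\qquad M=HWP.$$

We have $\|M\|\le1/2$. Indeed, for $u=Pu$, the vector $w=(I-WD)^{-1}Wu$ satisfies $w=W(Dw+u)$. Thus

$$\|Dw\|^2+\|Pw\|^2\le\|w\|^2\le\tfrac14\big(\|Dw\|^2+\|u\|^2\big),$$

and $\|Mu\|=\|Pw\|\le\|u\|/2$.

Set $v^0=0$ and $v^{j+1}=Hq+M\sigma(v^j)$, and let $J=\lceil\log(4\sqrt m)\rceil$. For any $\pi$ with a starred index, let $\operatorname{next}(\pi,q)$ be the first starred index $i$ maximizing $|v_i^J|$, together with the sign $+$ if $v_i^J>0$ and $-$ otherwise.

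If $\pi$ is correct, then $\sigma(y)=Dy+\sigma(Py)$, so $v=Py$ solves $v=Hq+M\sigma(v)$. Therefore $\|v^J-v\|\le2^{-J}\|v\|\le\frac14\max_i|v_i|$. If $v\ne0$, the selected entry of $v^J$ has magnitude at least $\frac34\max_i|v_i|$, so its sign is right. If $v=0$, either sign is right. Adding $\operatorname{next}(\pi,q)$ to $\pi$ thus preserves correctness.

**Implementing one step.** Temporarily allow threshold units $\mathbf 1_{u>0}$. ReLU units compute Boolean gates exactly, including AND and OR of unbounded fan-in. For a bit $\beta$ and a real $|u|\le K$,

$$\beta u=\sigma\big(u-K(1-\beta)\big)-\sigma\big(-u-K(1-\beta)\big).$$

So a bounded real value can be multiplied by a signed integer given in binary, in constant depth and with size linear in the number of bits. We take $K$ to bound all intermediate values over the cube.

Let $\Delta=|\det(2^p(I-WD))|$. The matrices $\Delta M$ and $\Delta^jH$, for $1\le j\le J$, have integer entries with $\operatorname{poly}(m)$ bits. By the cited fact, they can be computed from $\pi$ in polynomial size and polylogarithmic depth. The vectors $u^j=\Delta^jv^j$ satisfy

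$$u^{j+1}=(\Delta^{j+1}H)q+(\Delta M)\sigma(u^j).$$

Then $O(m^2)$ comparisons on $u^J$ determine $\operatorname{next}(\pi,q)$. One step therefore has size $\operatorname{poly}(m)$ and depth $\operatorname{polylog}m$.

**Taking $t$ steps at once.** Given a correct $\pi$, let $t'$ be the smaller of $t$ and the number of starred indices. For each word of length less than $t'$ over the alphabet $[m]\times\{+,-\}$, write its signs into $\pi$ in order and evaluate $\operatorname{next}$. Do all these evaluations in parallel.

Exactly one word of length $t'$ has every letter equal to the value of $\operatorname{next}$ at the preceding prefix. Constant-depth Boolean logic selects this word and updates $\pi$, which remains correct. This stage has size $(2m)^t\operatorname{poly}(m)$ and depth $\operatorname{polylog}m$. Starting from all stars, $\lceil m/t\rceil$ stages determine every sign.

**The output.** For the final assignment, $f(q)=a^TD(I-WD)^{-1}q$. Compute this coefficient vector to $\operatorname{poly}(m)$ binary digits and multiply by $q$ as above, with error at most $2^{-m^c}/4$. Values are carried between layers by $u=\sigma(u)-\sigma(-u)$. This gives a layered network within the stated depth and width.

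Finally, replace each threshold unit by $\sigma(\lambda u)-\sigma(\lambda u-1)$, and clip the output to $[-K,K]$. For each fixed $x$ and all sufficiently large $\lambda$, every threshold input of the original network is either nonpositive or at least $1/\lambda$. By induction over the layers, the two networks then agree at $x$. By dominated convergence, the additional $L^1(\mu)$ error is below $2^{-m^c}/2$ for large $\lambda$. ∎
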